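# Sensitivity analysis in HMMs: an elementary convergence proof under moment conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Coquelin, Deguest and Munos estimate the gradient of the filtering distribution of a Hidden Markov Model by Infinitesimal Perturbation Analysis (IPA). They state that their $N$-particle estimator has bias $O(N^{-1})$, has variance $O(N^{-1})$ and converges almost surely. Their proof quotes three limit theorems for interacting particle systems.

We give a self-contained proof built on one induction and one algebraic identity. It applies to a fixed horizon, a bounded observation density, and multinomial, stratified or residual resampling. Test functions may be unbounded and weights may be arbitrarily small. We add a moment condition to the original hypotheses, and show by examples that without such a condition each of the three conclusions can fail.

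## 1 Introduction

We work with the hidden Markov model (HMM) of [CDM09], indexed by a parameter $\theta\in\Theta\subset\mathbb R^d$. Its **state process** lies in a subset of a Euclidean space and is generated from i.i.d. variables $U_t$, whose law does not depend on $\theta$:
$$X_0=F_\mu(\theta,U_{-1}),\qquad X_{t+1}=F(\theta,X_t,U_t).$$
Its **observation process** has conditional density $g(\theta,X_t,\cdot)$. As in [CDM09], $g$ takes values in $[0,1]$. Any other constant bound would do, since a constant factor affects neither the filter nor the algorithm.

Fix observations $y_1,\dots,y_n$ and write
$$G_t(x)=g(\theta,x,y_t),\qquad W=\prod_{t=1}^nG_t(X_t),\qquad L=\mathbb E[W].$$
We assume $L>0$, so that the **filtering distribution** $\pi_n(f)=\mathbb E[f(X_n)W]/L$ is defined. The symbol $\nabla$ denotes differentiation in the parameter, and a prime denotes differentiation in the state.

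The main result of [CDM09] is its Proposition 2. It asserts that a particle estimator $I_n^N$ of $\nabla\pi_n(f)$ has bias $O(N^{-1})$, converges almost surely (a.s.), and has (asymptotic) variance $O(N^{-1})$. Its hypotheses supply only a first moment, and **as printed the statement is false** (Section 5.2). An integrability assumption has to be added.

Our first contribution is a short proof of all three conclusions under a finite moment condition (Proposition 2). When $f$ is bounded, any order above two suffices. Our second is to show that the asymptotic conclusions need moments only under the filter (Proposition 3). Order one gives convergence in probability, order two gives the asymptotic variance bound, and any higher order gives a.s. convergence.

## 2 Links with other works

The proof in [CDM09] invokes a law of large numbers and a central limit theorem for particle systems [Del04, DM08], and a bias expansion obtained from propagation of chaos [DMDP07]. That expansion concerns bounded test functions, whereas the IPA test function is unbounded even in a linear Gaussian model. We use none of these results.

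The closest elementary argument we know is that of Crisan, Míguez and Ríos [CMR14], for bounded test functions. It starts from $L^p$ bounds for the normalized filter, proved elsewhere. It then shows that the unnormalized filter is unbiased, derives $L^p$ bounds for it, and concludes by Cauchy–Schwarz. We keep that last step, but need no separate analysis of the normalized recursion. The unnormalized filter, its unbiasedness and its decomposition into sampling errors are due to Del Moral (see [Del04, Section 7.4]). Our Lemma 1 is a version of his argument in which no supremum norm appears.

Unbounded test functions have been handled by modifying the algorithm [HSL08], by assuming negative moments of the normalizing factors [Whi12], and by first-order expansions of the law of the particles [CDJ14]. Time-uniform bounds under Lyapunov conditions are given in [DGJ26], and a.s. convergence for a class of unbounded functions in [CM14].

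For a single importance sampling step, moment conditions are known to suffice [APSS17, DJKW24]. The idea, which appears in [DL09], is to offset a crude bound on a ratio by a power of the error in its denominator. Lemma 2 borrows this idea.

What we add is two observations. Since $G_t\le1$, the induction for the unnormalized filter closes on the $p$-th moment of the test function alone. Since the normalized weights are at most $1$, the average law of a particle is at most $N^n$ times the law of the chain, and this crude bound is good enough. As a result, no lower bound or negative moment of the weights is needed.

## 3 Sequential Monte Carlo methods

In this section $(S_t)_{0\le t\le n}$ is any Markov chain and the $G_t$ are measurable functions with values in $[0,1]$. We put $W=\prod_{t=1}^nG_t(S_t)$, assume $L=\mathbb E[W]>0$, and set $\pi_n(\varphi)=\mathbb E[\varphi(S_n)W]/L$. Constants in $O(\cdot)$ may depend on everything except $N$.

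---

**Algorithm 1** Bootstrap filter [GSS93]

Draw $s_0^1,\dots,s_0^N$ independently from the law of $S_0$. For $t=1,\dots,n$:

- **Sampling.** Move each $s_{t-1}^i$ independently by one step of the chain, to a point $\xi_t^i$. Set $w_t^i=G_t(\xi_t^i)/\sum_jG_t(\xi_t^j)$, or $w_t^i=1/N$ if the sum vanishes.
- **Resampling.** Draw indices $k_1,\dots,k_N$ and set $s_t^i=\xi_t^{k_i}$.

Return $\pi_n^N(\varphi)=\frac1N\sum_i\varphi(s_n^i)$.

---

Let $\mathcal F_t$ be generated by everything drawn before the resampling at time $t$. We assume throughout that, given $\mathcal F_t$, the indices are independent and $\sum_i\mathbb P(k_i=j\mid\mathcal F_t)=Nw_t^j$. Multinomial, stratified and residual resampling have this property.

We treat the output as one more generation, by setting $S_{n+1}=S_n$ and $\xi_{n+1}^i=s_n^i$. Let $K_t$ be the transition kernel from $S_t$ to $S_{t+1}$, and let $m_t=\frac1N\sum_i\delta_{\xi_t^i}$, so that $m_{n+1}=\pi_n^N$. The $\xi_1^i$ are independent copies of $S_1$. For $1\le t\le n$, the $\xi_{t+1}^i$ are independent given $\mathcal F_t$, and
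$$\mathbb E[m_{t+1}(\varphi)\mid\mathcal F_t]=\sum_jw_t^j\,K_t\varphi(\xi_t^j)\qquad(\varphi\ge0).\tag{1}$$

We use the Marcinkiewicz–Zygmund inequality [CT97, Section 10.3] in its usual form for averages. For each $p\ge2$ there is a constant $c_p$ such that independent variables $V_1,\dots,V_N\in L^p$ satisfy
$$\mathbb E\Big|\frac1N\sum_i(V_i-\mathbb EV_i)\Big|^p\le\frac{c_p^p}{N^{p/2}}\cdot\frac1N\sum_i\mathbb E|V_i|^p.\tag{2}$$

Define the **unnormalized measures**
$$\gamma_t(\varphi)=\mathbb E\Big[\varphi(S_t)\prod_{k=1}^{t-1}G_k(S_k)\Big],\qquad\gamma_t^N=L_t^Nm_t,\qquad\text{where }L_t^N=\prod_{k=1}^{t-1}m_k(G_k)\in[0,1].$$

**Lemma 1.** *Let $1\le t\le n+1$. If $\varphi$ is nonnegative or $\gamma_t$-integrable, then $\mathbb E\gamma_t^N(\varphi)=\gamma_t(\varphi)$. If $p\ge2$ and $\varphi\in L^p(\gamma_t)$, then*
$$\|\gamma_t^N(\varphi)-\gamma_t(\varphi)\|_p\le t\,c_p\,N^{-1/2}\,\gamma_t(|\varphi|^p)^{1/p}.$$

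*Proof.* For $t=1$ the particles are i.i.d. with law $\gamma_1$, and (2) applies. To pass from $t$ to $t+1$, put $Q\varphi=G_t\,K_t\varphi$. The factor $L_{t+1}^N$ is $\mathcal F_t$-measurable and $L_{t+1}^Nw_t^j=L_t^NG_t(\xi_t^j)/N$. So (1) and the Markov property give
$$\mathbb E[\gamma_{t+1}^N(\varphi)\mid\mathcal F_t]=\gamma_t^N(Q\varphi),\qquad\gamma_{t+1}(\varphi)=\gamma_t(Q\varphi).$$
This proves the first claim for $\varphi\ge0$. The claim and both identities extend to integrable $\varphi$ by linearity.

Now apply (2), conditionally on $\mathcal F_t$, to $V_i=L_{t+1}^N\varphi(\xi_{t+1}^i)$. Since $(L_{t+1}^N)^p\le L_{t+1}^N$,
$$\mathbb E\big|\gamma_{t+1}^N(\varphi)-\gamma_t^N(Q\varphi)\big|^p\le c_p^pN^{-p/2}\,\mathbb E\gamma_{t+1}^N(|\varphi|^p)=c_p^pN^{-p/2}\,\gamma_{t+1}(|\varphi|^p).$$
Jensen's inequality and $G_t^p\le G_t$ give $|Q\varphi|^p\le Q(|\varphi|^p)$. By the induction hypothesis,
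$$\|\gamma_t^N(Q\varphi)-\gamma_t(Q\varphi)\|_p\le t\,c_pN^{-1/2}\,\gamma_{t+1}(|\varphi|^p)^{1/p}.$$
The triangle inequality completes the step. $\square$

We normalize only once, at the final time. For $\varphi\in L^1(\pi_n)$ let
$$e(\varphi)=\pi_n^N(\varphi)-\pi_n(\varphi),\qquad a(\varphi)=\frac{\gamma_{n+1}^N(\varphi-\pi_n(\varphi))}{L},\qquad\Delta=1-\frac{\gamma_{n+1}^N(1)}{L}.$$
By definition $a(\varphi)=(1-\Delta)e(\varphi)$, that is,
$$e(\varphi)=a(\varphi)+\Delta\,e(\varphi).\tag{3}$$
Since $\gamma_{n+1}=L\pi_n$, Lemma 1 gives, for every $p\in[2,\infty)$ and $\varphi\in L^p(\pi_n)$,
$$\mathbb E\,a(\varphi)=0,\qquad\|a(\varphi)\|_p=O(N^{-1/2}),\qquad\|\Delta\|_p=O(N^{-1/2}).\tag{4}$$

**Lemma 2.** *If $2\le p<q<\infty$ and $\mathbb E|\varphi(S_n)|^q<\infty$, then $\|e(\varphi)\|_p=O(N^{-1/2})$ and $\mathbb E\,e(\varphi)=O(N^{-1})$.*

*Proof.* As $W\le1$, we have $\varphi\in L^q(\pi_n)$, so (4) applies. Write $e=e(\varphi)$ and $a=a(\varphi)$.

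Bounding each weight in (1) by $1$ gives $\mathbb E\,m_{t+1}(\psi)\le N\,\mathbb E\,m_t(K_t\psi)$ for $\psi\ge0$. Hence $\mathbb E\,\pi_n^N(\psi)\le N^n\,\mathbb E\,\psi(S_n)$. Taking $\psi=|\varphi-\pi_n(\varphi)|^q$ and using Jensen's inequality, we get $\|e\|_q=O(N^{n/q})=O(N^{n/2})$.

If $|\Delta|\le1/2$, then $|e|\le2|a|$ by (3). Otherwise $|2\Delta|>1$. In both cases
$$|e|\le2|a|+|2\Delta|^{n+1}|e|.$$
Hölder's inequality with $1/p=1/b+1/q$ yields
$$\|e\|_p\le2\|a\|_p+\|2\Delta\|_{(n+1)b}^{n+1}\|e\|_q=O(N^{-1/2})+O(N^{-(n+1)/2}N^{n/2})=O(N^{-1/2}).$$
Finally, take expectations in (3): $|\mathbb Ee|=|\mathbb E[\Delta e]|\le\|\Delta\|_2\|e\|_2=O(N^{-1})$. $\square$

## 4 Infinitesimal Perturbation Analysis

### 4.1 Gradient of the filtering distribution

Fix an interior point $\theta$ of $\Theta$ and a $\pi_n$-integrable function $f$. Gradients are computed one coordinate at a time, so we take $d=1$. The augmented chain of [CDM09] is $S_t=(X_t,Z_t,R_t)$, where $Z_0=\nabla F_\mu(U_{-1})$, $R_0=0$ and
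$$Z_{t+1}=\nabla F(X_t,U_t)+F'(X_t,U_t)Z_t,\qquad R_t=R_{t-1}+\frac{G_t'(X_t)Z_t+\nabla G_t(X_t)}{G_t(X_t)}.$$
The quotient is set to $0$ when $G_t(X_t)=0$. We apply Section 3 to this chain, regarding $f(x)$ and the coordinate $r$ as functions of $s=(x,z,r)$. Put
$$H(x,z,r)=f'(x)z+r\,(f(x)-c),\qquad\text{where }c\text{ is the value of }\pi_n(f)\text{ at }\theta.$$

Let the parameter $\vartheta$ range over an open interval around $\theta$, with the $U_t$ held fixed. The smoothness hypotheses of [CDM09] are used in the following form.

- **(A1)** Almost surely, $f(X_n)$ and the $G_t(X_t)$ are continuous in $\vartheta$. Outside a countable random set $D$, they have derivatives $f'(X_n)Z_n$ and $G_t'(X_t)Z_t+\nabla G_t(X_t)$. Moreover $\mathbb P(\theta\in D)=0$.
- **(A2)** The variable $\Lambda=\sup_{\vartheta\notin D}|H(S_n)|\,W$ is integrable.

In (A2) we keep $c$ fixed, which makes the dominated quantity a derivative, as the usual IPA argument [Gla91] requires. Letting $c$ vary with $\vartheta$ gives the same condition whenever $\pi_n(f)$ is bounded in $\vartheta$ and $\sup_{\vartheta\notin D}|R_n|W$ is integrable.

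**Proposition 1.** *Under (A1) and (A2), $\nabla\pi_n(f)=\pi_n(H)$ at $\theta$.*

*Proof.* Off $D$, the product rule gives $\nabla W=R_nW$. This also holds where a factor vanishes, because a nonnegative function has derivative zero at any zero where it is differentiable. So the continuous function $\Phi(\vartheta)=(f(X_n)-c)W$ has derivative $H(S_n)W$ off the countable set $D$. By the mean value inequality it is $\Lambda$-Lipschitz. Since $\mathbb E\Phi(\theta)=0$, dominated convergence gives, as $\vartheta\to\theta$,
$$L(\vartheta)\,\frac{\pi_n^\vartheta(f)-c}{\vartheta-\theta}=\mathbb E\,\frac{\Phi(\vartheta)-\Phi(\theta)}{\vartheta-\theta}\longrightarrow\mathbb E[H(S_n)W]=L(\theta)\,\pi_n(H).$$
By bounded convergence, $L(\vartheta)\to L(\theta)>0$. $\square$

The **IPA estimator** of [CDM09] is obtained by running Algorithm 1 on the augmented chain:
$$I_n^N=\frac1N\sum_i\Big[f'(x_n^i)z_n^i+f(x_n^i)\Big(r_n^i-\frac1N\sum_jr_n^j\Big)\Big]=\pi_n^N(H)-e(f)\,\pi_n^N(r).$$
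When $r\in L^1(\pi_n)$, Proposition 1 therefore gives
$$I_n^N-\nabla\pi_n(f)=e(H)-\pi_n(r)\,e(f)-e(f)\,e(r).\tag{5}$$
The moment condition we add is the following.

- **(M)** $H(S_n)\in L^q$, $f(X_n)\in L^{q_1}$ and $R_n\in L^{q_2}$ for some finite positive exponents with $\frac1{q_1}+\frac1{q_2}=\frac1q<\frac12$.

**Proposition 2.** *Under (A1), (A2) and (M),*
$$\mathbb E[I_n^N]=\nabla\pi_n(f)+O(N^{-1}),\qquad\operatorname{Var}(I_n^N)\le\mathbb E\big|I_n^N-\nabla\pi_n(f)\big|^2=O(N^{-1}),$$
*and $I_n^N\to\nabla\pi_n(f)$ a.s., whatever the joint law of the runs for different $N$.*

*Proof.* Multiply $q,q_1,q_2$ by a common factor slightly below $1$, to obtain exponents $p,p_1,p_2>2$. By Lemma 2, the first two terms on the right of (5) have mean $O(N^{-1})$ and $L^p$ norm $O(N^{-1/2})$. By the same lemma, the third satisfies
$$\|e(f)e(r)\|_p\le\|e(f)\|_{p_1}\|e(r)\|_{p_2}=O(N^{-1}).$$
So the error has mean $O(N^{-1})$ and $L^p$ norm $O(N^{-1/2})$, which proves the first two claims. Since $p>2$, the series $\sum_N|I_n^N-\nabla\pi_n(f)|^p$ has finite expectation, so its terms tend to $0$ a.s. $\square$

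This completes the proof of the main result. For the purely asymptotic conclusions, Lemma 2 is not needed and moments under $\pi_n$ suffice.

**Proposition 3.** *Assume (A1), (A2) and $r\in L^1(\pi_n)$.*

1. *$I_n^N\to\nabla\pi_n(f)$ in probability.*
2. *If $H,f\in L^2(\pi_n)$, the asymptotic variance is $O(N^{-1})$, in the sense that $I_n^N-\nabla\pi_n(f)=M_N+o_{\mathbb P}(N^{-1/2})$ with $\mathbb EM_N=0$ and $\mathbb EM_N^2=O(N^{-1})$.*
3. *If $H,f,r\in L^p(\pi_n)$ for some $p>2$, then $I_n^N\to\nabla\pi_n(f)$ a.s.*

*Proof.* By (4), $\sum_N\mathbb E\Delta^4<\infty$, so $\Delta\to0$ a.s. Also $e(\varphi)=a(\varphi)/(1-\Delta)$ whenever $\Delta\ne1$.

For 1, let $\varphi\in L^1(\pi_n)$ and write $\varphi-\pi_n(\varphi)=\psi_1+\psi_2$, with $\psi_1$ bounded and $\pi_n(|\psi_2|)\le\varepsilon$. Lemma 1 gives $\mathbb E|a(\varphi)|\le O(N^{-1/2})+2\varepsilon$. Thus $e(\varphi)\to0$ in probability. Apply this to $H$, $f$ and $r$ in (5).

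For 2, (4) gives $e(\varphi)=a(\varphi)+o_{\mathbb P}(N^{-1/2})$ for $\varphi=H,f$, while $e(r)\to0$ in probability. Take $M_N=a(H)-\pi_n(r)a(f)$.

For 3, (4) gives $\sum_N\mathbb E|a(\varphi)|^p<\infty$ for $\varphi=H,f,r$, so each $e(\varphi)\to0$ a.s. $\square$

**Remark 1.** The hypothesis $r\in L^1(\pi_n)$ is implicit in [CDM09], whose gradient formula is derived through $\mathbb E[R_nW]$. The last two terms of (5) arise because the estimator centers $f$ at $\pi_n^N(f)$ rather than at $\pi_n(f)$. The original proof does not treat them.

### 4.2 Gradient of the log-likelihood

The estimator of $\nabla\log L$ proposed in [CDM09] can be written
$$J_n^N=\sum_{t=1}^n\Big(\sum_iw_t^i\,r(\xi_t^i)-\pi_{t-1}^N(r)\Big)=\sum_{t=1}^n\Big(\mathbb E[\pi_t^N(r)\mid\mathcal F_t]-\pi_{t-1}^N(r)\Big).$$
Assume that the $G_t$ satisfy (A1), that $\sup_{\vartheta\notin D}|R_n|W$ is integrable, and that $R_1,\dots,R_n\in L^q$ for some $q>2$. Then $J_n^N$ has the three properties of Proposition 2, with limit $\nabla\log L$.

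Indeed, the dominated convergence argument of Proposition 1, applied to $W$, gives
$$\nabla\log L=\pi_n(r)=\sum_{t=1}^n\big(\pi_t(r)-\pi_{t-1}(r)\big),$$
where $\pi_0(r)=\pi_0^N(r)=0$. Apply Lemma 2 at each horizon $t$, with $2<p<q$. Conditional expectation preserves means and contracts $L^p$, so $J_n^N-\nabla\log L$ has mean $O(N^{-1})$ and $L^p$ norm $O(N^{-1/2})$. We conclude as in Proposition 2.

## 5 Examples

### 5.1 Two models that satisfy the assumptions

Both models studied in [CDM09] have $X_0\sim\mathcal N(0,\sigma^2)$ and $X_{t+1}=\rho X_t+\sigma U_t$. The **autoregressive model** observes $X_t+\beta V_t$, and the **stochastic volatility model** observes $\beta e^{X_t/2}V_t$. All noises are independent standard Gaussians. Take $\beta>0$, and in the second model assume that every $y_t$ is nonzero.

Uniformly near $\theta$, the $G_t$ are then bounded, and the first derivatives of $\log G_t$ are $O(e^{|x|})$. With $T=1+\sum_{t=-1}^{n-1}|U_t|$, it follows that $|X_t|+|Z_t|\le CT$ and $|R_t|\le e^{CT}$ for some constant $C$. The variable $e^T$ has moments of all orders. Hence the results of Section 4 apply to every $C^1$ function $f$ such that $f$ and $f'$ grow at most exponentially.

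### 5.2 Why a moment condition is needed

Take $n=1$, $\Theta=[-1,1]$, $\theta=0$ and multinomial resampling. Let $X_1=(U,\vartheta v(U))$, with $U$ uniform on $(0,1)$ and $v$ smooth and positive. Let $f$ be the second coordinate. Given a smooth $G:(0,1)\to(0,1)$, let the observation density be $G(U)$ on $[0,1]$ and $1-G(U)$ on $(1,2]$, and observe $y_1=1/2$.

Then $R_1=0$ and $H(S_1)=v(U)$. Every hypothesis of Propositions 1 and 2 of [CDM09] holds as soon as $\mathbb E[v(U)G(U)]<\infty$. The estimator is $I_1^N=\frac1N\sum_iv(u^{k_i})$, where $u^1,\dots,u^N$ are i.i.d. uniform.

**Almost sure convergence can fail.** Let $G=1/2$ and $v(u)=u^{-1/2}$. The gradient is $2$, and $v(U)$ has all moments of order below two. With probability asymptotic to $1/(9N)$, the smallest $u^j$ is below $(3N)^{-2}$. That particle is then selected with probability at least $1-e^{-1}$, in which case $I_1^N\ge3$. These probabilities are not summable. For independent runs, the second Borel–Cantelli lemma gives $I_1^N\ge3$ infinitely often, a.s.

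**The variance bound can fail.** In the same example, $\mathbb E[(I_1^N)^2]\ge N^{-1}\mathbb E[1/U]=\infty$ for every $N$. There is no asymptotic variance of order $N^{-1}$ either. Given the $u^j$, the characteristic function of $\sqrt N(I_1^N-2)$ at $\lambda\ne0$ has modulus $(1-A_N/N)^{N/2}\le e^{-A_N/2}$, where
$$A_N=\frac1N\sum_{j,k}\Big(1-\cos\frac{\lambda\,(v(u^j)-v(u^k))}{\sqrt N}\Big).$$
Keep only the terms with $v(u^j),v(u^k)\le B$. By the law of large numbers, their contribution tends in probability to
$$\frac{\lambda^2}2\,\mathbb E\big[(v(u^1)-v(u^2))^2;\ v(u^1),v(u^2)\le B\big],$$
which is unbounded in $B$. So $A_N\to\infty$ in probability, and the unconditional characteristic function tends to $0$ at every $\lambda\ne0$. No subsequence of $\sqrt N(I_1^N-2)$ converges in law.

**The bias bound can fail.** Let $G(u)=e^{-1/u^2}$ and $v(u)=e^{1/u}$, so that $H$ has moments of all orders under $\pi_1$. With probability $\varepsilon^N$, all the $u^j$ are below $\varepsilon$. Thus $\mathbb E[I_1^N]\ge\varepsilon^Ne^{1/\varepsilon}$ for every $\varepsilon\in(0,1)$, and $\mathbb E[I_1^N]=\infty$ for every $N$. This is why (M) is stated under the law of the chain rather than under the filter.

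## 6 Conclusions

Under (A1), (A2) and (M), the bias bound, the variance bound and the a.s. convergence of the IPA estimator follow from one moment bound for the unnormalized filter and the identity (3). The examples show that the exponent of $H$ in (M) cannot be taken below two, and that moments under the filter do not control the bias. We do not claim that (M) is the weakest possible condition, and Proposition 2 leaves out the borderline exponent two. Like the original statement, ours concerns a fixed horizon and asserts neither uniformity in $n$ nor asymptotic normality.

## References

[APSS17] S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 32, 2017.

[CDJ14] H. P. Chan, P. Del Moral, and A. Jasra. A sharp first order analysis of Feynman–Kac particle models. arXiv:1411.3800, 2014.

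[CDM09] P.-A. Coquelin, R. Deguest, and R. Munos. Sensitivity analysis in HMMs with application to likelihood maximization. In *Neural Information Processing Systems*, 2009.

[CM14] D. Crisan and J. Míguez. Particle-kernel estimation of the filter density in state-space models. *Bernoulli*, 20, 2014.

[CMR14] D. Crisan, J. Míguez, and G. Ríos. A simple scheme for the parallelisation of particle filters and its application to the tracking of complex stochastic systems. arXiv:1407.8071, 2014.

[CT97] Y. S. Chow and H. Teicher. *Probability Theory: Independence, Interchangeability, Martingales*. Third edition, Springer, 1997.

[Del04] P. Del Moral. *Feynman–Kac Formulae*. Springer, 2004.

[DGJ26] P. Del Moral, M. Gerber, and A. Jasra. A Lyapunov approach to uniform-in-time estimates for Feynman–Kac particle models. arXiv:2612.36283, 2026.

[DJKW24] G. Deligiannidis, P. E. Jacob, E. M. Khribch, and G. Wang. On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514, 2024.

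[DL09] P. Doukhan and G. Lang. Evaluation for moments of a ratio with application to regression estimation. *Bernoulli*, 15, 2009.

[DM08] R. Douc and E. Moulines. Limit theorems for weighted samples with applications to sequential Monte Carlo methods. *Annals of Statistics*, 36:2344–2376, 2008.

[DMDP07] P. Del Moral, A. Doucet, and G. W. Peters. Sharp propagation of chaos estimates for Feynman–Kac particle models. *Theory of Probability and its Applications*, 51:459–485, 2007.

[Gla91] P. Glasserman. *Gradient Estimation via Perturbation Analysis*. Kluwer, 1991.

[GSS93] N. Gordon, D. Salmond, and A. F. M. Smith. Novel approach to nonlinear/non-Gaussian Bayesian state estimation. *IEE Proceedings F*, 140:107–113, 1993.

[HSL08] X.-L. Hu, T. B. Schön, and L. Ljung. A basic convergence result for particle filtering. *IEEE Transactions on Signal Processing*, 56, 2008.

[Whi12] N. Whiteley. Sequential Monte Carlo samplers: error bounds and insensitivity to initial conditions. *Stochastic Analysis and Applications*, 30, 2012.
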